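# Subtraction-free evaluation of the Taylor polynomial of the matrix exponential at asymptotically half the Paterson–Stockmeyer cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Paterson–Stockmeyer method evaluates a matrix polynomial of degree $n$ with about $2\sqrt n$ matrix products. We study how many of them can be saved without introducing cancellation. We prove that the Taylor polynomial of the exponential can be evaluated with $(1+o(1))\sqrt n$ products and nonnegative coefficients only. Barring underflow and overflow, the scheme obeys a componentwise rounding error bound of the same form as the classical one. For general polynomials such a saving is impossible: most polynomials with coefficients in $[1,2]$ need $(2-o(1))\sqrt n$ products under the same restriction. So do most polynomials with coefficients $\pm1$, if subtractions are allowed but may enlarge the coefficients of the a priori error bound by a factor of at most $n^{1/30}$. The results are asymptotic in $n$.

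## 1 Introduction

The exponential of a dense matrix $A$ of dimension $N$ is usually computed from the identity $e^A=(e^{A/2^s})^{2^s}$, with the inner exponential replaced by a Padé approximant or by the Taylor polynomial

$$T_n(x)=\sum_{j=0}^n\frac{x^j}{j!}.$$

Linear combinations of matrices are cheap, so the cost is measured in matrix products. The Paterson–Stockmeyer (PS) method [12] evaluates any polynomial $p=\sum_{j\le n}p_jx^j$ with at most $2\sqrt n$ products. With unit roundoff $u$ and $nNu$ small, the computed matrix $\widehat p$ satisfies the entrywise bound [5, Theorem 4.5]

$$|\widehat p-p(A)|\le O(nNu)\sum_{j=0}^n|p_j|\,|A|^j. \tag{1}$$

Bader, Blanes and Casas [2] evaluate $T_8$, $T_{12}$ and $T_{18}$ with 3, 4 and 5 products, whereas PS reaches only degrees 6, 9 and 12. They address stability by choosing small coefficients and by numerical experiments. Our starting point is a detail of their formulas. All the coefficients for $T_8$ are nonnegative, so that nothing cancels and a bound like (1) is automatic. The formulas for $T_{12}$ and $T_{18}$ contain both signs.

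Sastre [15] saves one product for general polynomials, and the recent tools [1, 7] save one or two, screening the candidate schemes with a numerical stability test. Larger savings are possible if signs and sizes are not controlled: a second algorithm in [12] uses $\sqrt{2n}+O(\log n)$ products. Fewer than about $\sqrt n$ products cannot suffice for a general polynomial [8, 12]. Fasi [4] proved that the usual choice of block size is optimal within the PS family. We know of no earlier scheme for $T_n$ with a bound like (1) that saves more than a bounded number of products.

Here we show that asymptotically half of the products can be saved for $T_n$ with nonnegative coefficients, and that this is not possible for polynomials in general. Table 1 collects the results for nonnegative schemes. Section 4 also covers schemes with a limited amount of cancellation. The leading constants in the last three rows are sharp. For $T_n$ itself, we have no lower bound beyond the one given by the degree.

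**Table 1.** Number of products for schemes with nonnegative coefficients, as $n\to\infty$.

| Polynomial of degree at most $n$ | Necessary | Sufficient |
|---|---|---|
| $T_n$ | $\log_2 n$ | $(1+o(1))\sqrt n$ |
| Almost every one in a small neighbourhood of $T_n$ | $\sqrt n-2$ | $(1+o(1))\sqrt n$ |
| Most with coefficients in $[1,2]$ | $(2-o(1))\sqrt n$ | $2\sqrt n$ (PS) |
| Most with coefficients in $\{0,1\}$ | $2\sqrt n-O(\log^3n)$ | $2\sqrt n$ (PS) |

Several ingredients come from earlier work. Placing free coefficients in both factors of a product is the device behind [2, 15], and sharp counts with free linear operations go back to Nechiporuk [10] in the Boolean setting. Absorbing a small correction into a polynomial with positive coefficients is an idea of Hrubeš [6], whose simulation increases the size by a polynomial factor. The lower bounds use Maurey's sampling argument [13] and the principle that random sets do not correlate with large sumsets [9].

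## 2 Evaluation schemes and their majorants

A *scheme with $k$ products* is a sequence

$$g_{-1}=1,\qquad g_0=x,\qquad g_i=a_ib_i\quad(1\le i\le k), \tag{2}$$

where $a_i$ and $b_i$ are real linear combinations of $g_{-1},\dots,g_{i-1}$. Its output $p$ is a real linear combination of all the $g_i$. The coefficients of these combinations are computed in advance, at no cost. The scheme is *nonnegative* if none of them is negative.

Replacing every coefficient by its absolute value gives the *majorants* $\tilde g_i,\tilde a_i,\tilde b_i,\tilde p$. We write $f\preceq g$ for coefficientwise inequality, $|f|$ for the polynomial whose coefficients are the absolute values of those of $f$, and $\|f\|_1,\|f\|_2,\|f\|_\infty$ for norms of the coefficient vector. Always $|p|\preceq\tilde p$, with equality for PS and for nonnegative schemes. The majorant governs the a priori error bound.

**Proposition 1.** *A scheme with $k$ products and $\deg\tilde p\le n$ can be rearranged, without extra products, so that for every real floating-point matrix $A$ of dimension $N$,*

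$$|\widehat p-p(A)|\le\big((1+u)^{(n+1)(N+2k+6)}-1\big)\,\tilde p(|A|).$$

*We assume conventional matrix multiplication and no underflow or overflow. The rounding of the stored coefficients is included.*

*Proof.* The identity $(\alpha+a)(\beta+b)=ab+\alpha b+\beta a+\alpha\beta$ removes the constant terms from the factors, one product after another. This preserves nonnegativity and does not increase $\tilde p$.

Put $\rho=(1+u)^{k+3}$ and $\theta=\rho^2(1+u)^N$. A linear combination commits at most $k+3$ roundings on each of its terms, and a matrix product at most $N$. Bounds of the form $|X|\le X^0$, $|\widehat X-X|\le X^+-X^0$ therefore pass through these two operations, with the resulting $X^+$ multiplied by $\rho$ and by $(1+u)^N$, respectively. By induction,

$$|\widehat g_i-g_i(A)|\le\theta^{-1}\tilde g_i(\theta|A|)-\tilde g_i(|A|),\qquad i\ge0.$$

The error in the output is thus at most $\rho\,\tilde p(\theta|A|)-\tilde p(|A|)\le(\theta^{n+1}-1)\tilde p(|A|)$. ∎

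As an illustration, negative coefficients can be avoided for $T_{12}$ with four products. The following identity, of the type considered in [2, 15], is checked by expansion:

$$
\begin{aligned}
A_2&=A^2,\qquad A_3=A_2A,\qquad A_6=A_3(A_3+6A_2+48A),\\
12!\,T_{12}(A)&=\big(A_6+588A_3+3072A_2+\tfrac{74012}{3}A\big)\big(A_6+156A_3+2040A_2+\tfrac{11956}{3}A\big)\\
&\quad+156240A_6+17262496A_3+\tfrac{1270619728}{9}A_2+12!\,(A+I).
\end{aligned}
$$

We shall use two nonnegative schemes as building blocks. Binary powering gives any $x^j$, $j\le n$, with $O(\log n)$ products. PS gives any polynomial of degree at most $d$ with nonnegative coefficients with at most $2\sqrt d$ products.

## 3 A subtraction-free algorithm for the Taylor polynomial

**Theorem 2.** *For all sufficiently large $n$, the polynomial $T_n$ has a nonnegative scheme with at most $\sqrt n+O(\sqrt n/\log n)$ products. The same holds for every*

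$$P=\sum_{j=0}^n c_j\frac{x^j}{j!},\qquad |c_j-1|\le\exp(-n^{7/10}).$$

*Almost every such $P$ needs at least $\sqrt n-2$ products, even with coefficients of both signs.*

The last assertion is the usual parameter count. Scheme (2) has $(k+2)^2-2$ coefficients. If this is less than $n+1$, the polynomials of degree at most $n$ that it computes form a set of measure zero.

For the construction we write $P=G+F+W$, with three nonnegative summands. The polynomial $G$ is cheap and falls just short of $P$ at most exponents, but vanishes at the multiples of an integer $B$. The polynomial $F$ supplies what is missing. It also produces much larger unwanted terms, which we place in the gaps left by $G$, so that they need not be subtracted. The remainder $W$ has few terms and is left to PS.

Throughout this section $n$ is large, and

$$H=\lceil n^{1/20}\rceil,\quad B=2H+1,\quad h=\Big\lceil\frac{10\sqrt n}{\log_2n}\Big\rceil,\quad m=\lceil n^{9/10}\rceil,\quad \Delta=\lceil n^{2/3}\rceil,$$

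$$\varepsilon=n^{-\Delta-4},\qquad \eta=n^{-2\Delta-6},\qquad J=\{j:\ 2m\le j\le n-m,\ B\nmid j\}.$$

We denote by $\langle f\rangle_j$ the coefficient of $x^j/j!$ in $f$. Since $\eta=\exp(-O(n^{2/3}\log n))$, we have $|c_j-1|\le\eta/8$.

**The polynomial $G$.** We exploit the identity $e^x=e^{(1-q)x}e^{qx}$, with $q=m/(2n)$. Let

$$U=\sum_{\substack{m\le a\le n-m\\ B\mid a}}\frac{((1-q)x)^a}{a!},\qquad V=\sum_{\substack{0\le b\le m\\ B\nmid b}}\frac{(qx)^b}{b!},\qquad G=\Big(1-\frac\eta2\Big)B\,UV.$$

Then $\deg G\le n$, and $\langle G\rangle_j=0$ if $B\mid j$ or $j<m$. For $m\le j\le n$, let $X$ be a binomial random variable with parameters $j$ and $q$. Expanding the product gives

$$\langle UV\rangle_j=\Pr\big(X\equiv j\not\equiv0\ (\mathrm{mod}\ B),\ \ X\le m,\ \ m\le j-X\le n-m\big).$$

This is at most $\Pr(X\equiv j)$. For $j\in J$ it is at least $\Pr(X\equiv j)-\Pr(X>m)$.

Every $B$th root of unity $\omega\ne1$ satisfies

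$$|1-q+q\omega|^2\le1-4q(1-q)\sin^2(\pi/B)\le1-8q/B^2.$$

Averaging $\omega^{-j}(1-q+q\omega)^j$ over all the roots, and applying Markov's inequality to $2^X$, we obtain

$$|B\Pr(X\equiv j)-1|\le Be^{-2m^2/(nB^2)},\qquad B\Pr(X>m)\le Be^{qj}2^{-m}\le Be^{-m/6}.$$

Both bounds are $\exp(-\Omega(n^{7/10}))$, so their sum is less than $\eta/8$. Consequently,

$$c_j-\langle G\rangle_j\ge\frac\eta4\quad(0\le j\le n),\qquad c_j-\langle G\rangle_j\le\frac{3\eta}4\quad(j\in J). \tag{3}$$

**The exponents.** Put $s_t=Ht(t-1)/2$ and $\sigma_t=Bs_t$. Let $t=0,\dots,\tau-1$ be the indices with $\sigma_t\le n-m$. As $\sigma_{\tau-1}\ge H^2(\tau-2)^2$, we have

$$\tau H\le\sqrt n+2H. \tag{4}$$

The main products are numbered $i=2h+tH+r$, with $0\le t<\tau$ and $1\le r\le H$. We call $t$ the *group* of $i$. Let $e_i\in[0,H^2)$ be the remainder of $i$ modulo $H^2$, and set

$$\alpha_i=Be_i+r,\qquad \beta_i=B(i-e_i)-r.$$

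These are positive integers with $\alpha_i+\beta_i=Bi$. Since $i\le2\sqrt n$, there are at most $H^3$ different values $\alpha_i$ and $O(\sqrt n/H)$ different values $\beta_i$.

**Lemma 3.** *Every $j\in J$ can be written as $\sigma_t+\alpha_i+Bl$ or as $\sigma_t+\beta_i+Bl$, where $t<\tau$, the index $i$ belongs to group $t$, and $0\le l<i-h$.*

*Proof.* Write $j=B\nu\pm r$ with $1\le r\le H$. Since $j\ge2m$, we have $\nu\ge2h+H^2$, so the indices $t$ chosen below exist. In both cases we take $i=2h+tH+r$.

If $j=B\nu+r$, take the largest $t\ge0$ with $s_t+H^2\le\nu$. As $s_{t+1}-s_t=tH$, the integer $l=\nu-s_t-e_i$ lies in $[0,tH+H^2)$, and $j=\sigma_t+\alpha_i+Bl$.

If $j=B\nu-r$, take the largest $t\ge0$ for which $d=\nu-s_t-2h-(t+1)H$ is nonnegative. Then $d<(t+1)H$. The integer $l=d+H-r+e_i$ lies in $[0,tH+2H+H^2)$, and $j=\sigma_t+\beta_i+Bl$.

In either case $l\le tH+h<i-h$. Moreover $\sigma_t\le j\le n-m$, so $t<\tau$. ∎

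Fix one representation for each $j\in J$, and call its last integer $l(j)$. Let $J_i^\alpha$ and $J_i^\beta$ be the sets of exponents represented by means of $\alpha_i$ and $\beta_i$, respectively.

**The polynomial $F$.** Introduce unknowns $y_j\in[0,1]$, $j\in J$. For $0\le i\le2h$ let $Z_i=x^{Bi}$. For $i$ in group $t$ define

$$Z_i=\Big(x^{\alpha_i}+\varepsilon\sum_{j\in J_i^\beta}\frac{\sigma_t!}{j!}\,y_jZ_{l(j)}\Big)\Big(x^{\beta_i}+\varepsilon\sum_{j\in J_i^\alpha}\frac{\sigma_t!}{j!}\,y_jZ_{l(j)}\Big). \tag{5}$$

Each $Z_i$ costs one product, and it is close enough to $x^{Bi}$ to take the place of that power in later steps. More precisely, we claim that

$$Z_i=x^{Bi}+\varepsilon\sum_{j\in J_i^\alpha\cup J_i^\beta}\frac{\sigma_t!}{j!}\,y_jx^{j-\sigma_t}+R_i,\qquad R_i\succeq0,\quad\|R_i\|_1\le6n^2\varepsilon^2. \tag{6}$$

There are at most $n$ terms in the sum, and $\sigma_t!/j!\le1$. If (6) holds for the earlier main products, then $0\preceq Z_l-x^{Bl}$, $\|Z_l-x^{Bl}\|_1\le2n\varepsilon$ and $\|Z_l\|_1\le2$ for all $l<i$. Expand (5). The terms containing one monomial and one difference $Z_l-x^{Bl}$ contribute at most $2n^2\varepsilon^2$ to $\|R_i\|_1$. The product of the two sums contributes at most $4n^2\varepsilon^2$. This proves (6).

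Because $l(j)<i-h$, induction also gives $\deg Z_i\le2^{\lceil i/h\rceil}\cdot2B\sqrt n$. By (4), $\lceil i/h\rceil\le4+\frac1{10}\log_2n$, and hence

$$\deg Z_i\le32Bn^{3/5}\le\Delta.$$

Now set

$$F=\frac\eta\varepsilon\sum_{t=0}^{\tau-1}\frac{x^{\sigma_t}}{\sigma_t!}\sum_{r=1}^HZ_{2h+tH+r}. \tag{7}$$

Its degree is at most $n-m+\Delta\le n$. Inserting (6), and putting $y_j=0$ for $j\notin J$, we find

$$\langle F\rangle_j=\phi_j+\eta y_j+\rho_j(y).$$

Here $\phi_j$ comes from the monomials $x^{\sigma_t+Bi}$, so it vanishes unless $B\mid j$. The term $\rho_j(y)$ comes from the $R_i$ and is a polynomial in $y$. There are at most $n$ summands in (7), and $j!/\sigma_t!\le n^\Delta$ whenever the summand contributes to $\langle F\rangle_j$. Therefore

$$0\le\phi_j\le\frac\eta\varepsilon\,n^{\Delta+1}=\frac1n,\qquad 0\le\rho_j(y)\le\frac\eta\varepsilon\,n^{\Delta+1}\cdot6n^2\varepsilon^2=\frac{6\eta}n\le\frac\eta4. \tag{8}$$

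**The coefficients.** By (3) and (8), the continuous map

$$y\longmapsto\Big(\frac{c_j-\langle G\rangle_j-\rho_j(y)}{\eta}\Big)_{j\in J}$$

sends $[0,1]^J$ into itself. Take a fixed point, which exists by Brouwer's theorem, and let $W=P-G-F$.

For $j\in J$ we have $\langle W\rangle_j=0$. If $j\notin J$ and $B\nmid j$, then $\langle W\rangle_j\ge0$ by (3) and (8). If $B\mid j$ and $j\le n$, then $\langle W\rangle_j\ge c_j-1/n-\eta/4>0$. Thus $W$ is the sum of three polynomials with nonnegative coefficients: a polynomial in $x^B$ of degree at most $n$, a polynomial of degree less than $2m$, and $x^{n-m}$ times a polynomial of degree at most $m$.

**The number of products.** PS and binary powering evaluate $G$ and $W$ with

$$O\big(\sqrt{n/B}+\sqrt m+\log n\big)=O(n^{19/40})$$

products. The powers $x^B,x^{\alpha_i},x^{\beta_i},x^{\sigma_t}$ and the $\tau$ outer products in (7) need $O(n^{9/20}\log n)$. The powers $Z_2,\dots,Z_{2h}$ need fewer than $2h$, and (5) needs $\tau H\le\sqrt n+2H$. The total is at most

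$$\sqrt n+2h+O(n^{19/40})=\sqrt n+O(\sqrt n/\log n),$$

and every coefficient used is nonnegative. This proves Theorem 2. ∎

By Proposition 1, the error of this scheme for $T_n$ is at most $O(n(N+\sqrt n)u)\,T_n(|A|)$, provided that $n(N+\sqrt n)u\le1$ and no underflow or overflow occurs. For $N\ge\sqrt n$ this is the bound (1). In particular, if $A$ has nonnegative entries, the bound controls the relative error in every entry of $T_n(A)$.

## 4 Cost and stability for general polynomials

We now allow both signs and limit only the growth of the majorant. Write $\Psi=1+x+\dots+x^n$.

**Theorem 4.** *Fix a bounded, nonconstant real random variable, and let the coefficients $p_0,\dots,p_n$ of $p$ be independent copies of it. There is a constant $C$ such that the following holds for all large $n$ and each $K\ge1$. With probability at least $1-2\exp(-n^{27/28})$, every scheme for $p$ with $\tilde p\preceq K\Psi$ uses at least*

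$$\big(2-CKn^{-1/28}\sqrt{\log n}\,\big)\sqrt n$$

*products.*

For coefficients in $[1,2]$, every nonnegative scheme satisfies the hypothesis with $K=2$. For coefficients $\pm1$, the hypothesis reads $\tilde p\preceq K|p|$. It says that the polynomial in the bound of Proposition 1 exceeds the one in (1) by a factor of at most $K$ in each coefficient. The count is $(2-o(1))\sqrt n$ as long as $K\le n^{1/30}$.

The idea of the proof is that a product of two widely spread polynomials carries little information. Once such products are discarded, the output is essentially bilinear in two families of sparse polynomials, as it is in PS. We identify polynomials of degree at most $n$ with vectors in $\mathbb R^{n+1}$.

**Lemma 5.** *Let $n$ be large, $k\le2\sqrt n$, $K\ge1$ and $\lambda=Kn^{-1/28}\sqrt{\log n}\le1$. There is a family of at most $\exp(C_0\lambda n)$ affine subspaces of $\mathbb R^{n+1}$, each of dimension at most $(k+3)^2/4$, with the following property. Every $p$ having a scheme with at most $k$ products and $\tilde p\preceq K\Psi$ lies within Euclidean distance $\sqrt{C_0\lambda n}$ of one of them. The constant $C_0$ is absolute.*

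*Proof.* Put $s=\lceil n^{1/14}\rceil$, $L=\lceil4s^2\log n\rceil$ and $M=K(n+1)$.

Delete the products whose majorant is zero or does not contribute to $\tilde p$. All remaining majorants then have degree at most $n$. Rescale so that $\tilde a_i(1)=\tilde b_i(1)=\tilde g_i(1)=1$, which changes neither $p$ nor $\tilde p$.

In what follows, each polynomial $f$ carries a majorant $\tilde f\succeq|f|$. Sums, products and restrictions to a set of exponents act on both. Multiplying $f$ by a scalar $c$ multiplies $\tilde f$ by $|c|$. The *mass* of $f$ is $\tilde f(1)$, and $f$ is *flat* if $\|\tilde f\|_\infty\le s^{-2}\tilde f(1)$.

Every $f$ splits as $f^\sharp+f^\flat$, where $f^\sharp$ has at most $L$ terms and $f^\flat$ is either flat or has mass at most $n^{-4}\tilde f(1)$. To see this, remove the largest term of the majorant until the rest is flat, stopping after at most $L$ removals. Each removal multiplies the remaining mass by at most $1-s^{-2}$.

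**Expansion of the scheme.** Call $g_i$ *wide* if $\|\tilde g_i\|_\infty\le s^{-4}$, and *narrow* otherwise. The elements $1$ and $x$ are narrow. Since $\|\tilde g_i\|_\infty\ge\|\tilde a_i\|_\infty\|\tilde b_i\|_\infty$, one factor of a wide product is flat. We name the factors so that this is $b_i$.

Start from the output combination $p=\sum_gc_{*,g}\,g$, put $S_*=1$, and eliminate the wide products in decreasing order of index. When the turn of $g_i$ comes, it appears multiplied by some polynomial $N_i$. Write

$$N_ig_i=S_i\,b_i+(N_ia_i)^\flat\,b_i,\qquad S_i=(N_ia_i)^\sharp .$$

Set the second term aside. In the first, substitute $b_i=\sum_gc_{i,g}\,g$, and add $c_{i,g}S_i$ to the multiplier of each earlier element $g$. At every stage, the majorants of the terms add up to $\tilde p$. At the end,

$$p=\sum_{g\text{ narrow}}N_g\,g+\sum_{g_i\text{ wide}}(N_ia_i)^\flat\,b_i,\qquad N_g=\sum_ic_{i,g}S_i, \tag{9}$$

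where $i$ in the last sum runs over $*$ and the wide indices. Split each narrow $g$ as well, and put

$$\Lambda=\sum_{i}\sum_{g\text{ narrow}}c_{i,g}\,S_i\,g^\sharp .$$

Then $p-\Lambda$ consists of at most $k+2$ terms, of the forms $N_g\,g^\flat$ and $(N_ia_i)^\flat b_i$. Their total mass is at most $M$.

Each of these terms is a product of two flat polynomials or has mass at most $Ks^6$. Indeed, if the factor marked $\flat$ is not flat, the term has mass at most $n^{-4}M\le K$. The factor $b_i$ is always flat. Finally, $\tilde N_g\tilde g\preceq K\Psi$ and $\|\tilde g\|_\infty>s^{-4}$ give $\|\tilde N_g\|_\infty\le Ks^4$, so $N_g$ has mass at most $Ks^6$ unless it is flat.

We can thus write $p=\Lambda+\Phi+E$, where $\Phi$ collects the products of two flat polynomials and $E$ the other terms. As $\tilde E\preceq\tilde p$ and $s^7=O(\sqrt n)$,

$$\|E\|_2^2\le\|\tilde E\|_1\|\tilde E\|_\infty\le(k+2)K^2s^6=O(nK^2/s)=O(\lambda n). \tag{10}$$

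**The flat part.** Write $\Phi=\sum_lm_lf_lf_l'$, where $f_l$ and $f_l'$ are flat of mass 1, $m_l\ge0$ and $\sum_l m_l\le M$. Define a random polynomial $Y$ as follows. Choose $l$ with probability $m_l/M$, and set $Y=0$ with the remaining probability. Given $l$, draw independent exponents $\mu_1,\dots,\mu_s$ from the distribution $\tilde f_l$ and $\nu_1,\dots,\nu_s$ from $\tilde f'_l$. Give each exponent an independent random sign, whose mean is the ratio between the corresponding coefficients of the polynomial and its majorant. Let

$$Y=s^{-2}\Big(\sum_{a=1}^s\pm x^{\mu_a}\Big)\Big(\sum_{b=1}^s\pm x^{\nu_b}\Big).$$

Then $\mathbb EY=\Phi/M$. By flatness, $\Pr(\mu_a+\nu_b=\mu_{a'}+\nu_{b'}\mid l)\le s^{-2}$ whenever $(a,b)\ne(a',b')$. Hence

$$\mathbb E\|Y\|_2^2\le s^{-4}(s^2+s^4s^{-2})=2s^{-2}.$$

Take $Q=\lceil\lambda n/(s\log n)\rceil$ independent copies of $Y$. Some outcome $\Phi'=(M/Q)(Y_1+\dots+Y_Q)$ satisfies

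$$\|\Phi-\Phi'\|_2^2\le\frac{2M^2}{s^2Q}=O(\lambda n), \tag{11}$$

where we used $K^2\log n/s\le\lambda^2$. Over all schemes, there are at most $((2n+2)^{2s}+1)^Q=\exp(O(\lambda n))$ possible polynomials $\Phi'$.

**The bilinear part.** Divide each $S_i$ of nonzero mass by its mass, absorbing that factor into the $c_{i,g}$. Then $\|S_i\|_1\le1$ and $\|g^\sharp\|_1\le1$. Moreover, the coefficients of the nonzero terms of $\Lambda$ have absolute values adding up to at most $M$.

Round the coefficients of the $S_i$ and the $g^\sharp$ towards zero, to multiples of $n^{-3}$. This turns $\Lambda$ into a polynomial $\Lambda'$ with

$$\|\Lambda-\Lambda'\|_2\le2MLn^{-3}\le1. \tag{12}$$

There are at most $k+3$ polynomials $S_i$ and $g^\sharp$ altogether. Hence $\Lambda'$ lies in the span of at most $(k+3)^2/4$ products of the rounded polynomials, from which we discard any terms of degree above $n$. Each rounded polynomial is specified by at most $L$ exponents and $L$ values. The number of possible spans is therefore $\exp(O((k+3)L\log n))=\exp(O(\lambda n))$.

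The required family consists of these spans, translated by the possible $\Phi'$. The distance bound follows from (10)–(12). ∎

*Proof of Theorem 4.* We use the following case of the small ball inequality of Rudelson and Vershynin [14, Corollary 2.4]. Let a random vector have independent coordinates with a common bounded distribution of variance $v>0$. Then its distance to a fixed affine subspace of codimension $d$ is less than $\frac12\sqrt{vd}$ with probability at most $2e^{-cd}$, where $c>0$ depends only on the distribution.

Let $C\ge2$. We may assume $C\lambda\le2$, since otherwise there is nothing to prove. Apply Lemma 5 with $k=\lfloor(2-C\lambda)\sqrt n\rfloor$. For large $n$, its subspaces have codimension at least $C\lambda n/4$. Choose $C$ so large that $vC/16>C_0$ and $cC/4\ge C_0+1$. The probability that $p$ lies within $\sqrt{C_0\lambda n}$ of one of the subspaces is then at most

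$$2\exp\big(C_0\lambda n-cC\lambda n/4\big)\le2e^{-\lambda n}\le2\exp(-n^{27/28}).\qquad∎$$

If some coefficients vanish, the same expansion gives a sharper count, with no restriction on the size of $K$.

**Theorem 6.** *Let $p_0,\dots,p_n$ be independent and uniform in $\{0,1\}$. With probability tending to 1, every scheme for $p$ such that $\tilde p\preceq K|p|$ for some finite $K$ uses at least $2\sqrt n-O(\log^3n)$ products.*

*Proof.* Let $\mathcal S$ be the set of exponents occurring in $p$, which is also that of $\tilde p$. Put $a=\lceil5\log_2(n+1)\rceil$ and $t=2a^2$. We first show that, with probability tending to 1, $\mathcal S$ contains no sumset $\mathcal X+\mathcal Y$ with $\mathcal X,\mathcal Y\subset\{0,\dots,n\}$ and $|\mathcal X|,|\mathcal Y|\ge t$.

Given such sets, take any $\mathcal X'\subset\mathcal X$ of size $a$. For each set $\mathcal U$ with at most $a^2$ elements,

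$$\sum_{y\in\mathcal Y}|(\mathcal X'+y)\cap\mathcal U|\le a^3,$$

so some translate $\mathcal X'+y$ has at least $a/2$ elements outside $\mathcal U$. A greedy choice gives $\mathcal Y'\subset\mathcal Y$ of size $a$ with $|\mathcal X'+\mathcal Y'|\ge a^2/2$. The probability that $\mathcal S$ contains any sumset of this kind is at most $(n+1)^{2a}2^{-a^2/2}$, which tends to 0.

Suppose now that $\mathcal S$ contains no such sumset, and that there is a scheme with at most $k\le2\sqrt n$ products. Pass to the majorant scheme and delete the unused products. Call a product wide if one of its factors, named $b_i$, has at least $t$ terms, and narrow otherwise; $1$ and $x$ count as narrow. Carry out the expansion leading to (9) without any splitting, that is, with $S_i=N_ia_i$. Since $S_ib_i\preceq\tilde p$, each $S_i$ has fewer than $t$ terms. We obtain

$$\tilde p=\sum_i\sum_{g\text{ narrow}}c_{i,g}\,S_i\,g,\qquad c_{i,g}\ge0.$$

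The set $\mathcal S$ is determined by the exponents in the $S_i$, the exponents in the two factors of each narrow product, and the set of pairs with $c_{i,g}>0$. This leaves at most

$$2^{(k+3)^2/4}\exp\big(O(\sqrt n\,\log^3n)\big)$$

possibilities. For $k=\lfloor2\sqrt n-C\log^3n\rfloor$ and a sufficiently large constant $C$, this number is $o(2^n)$. ∎

## 5 Concluding remarks

The construction of Section 3 is asymptotic, and we do not propose it for the degrees used in double precision. Its lower-order costs dominate unless $n$ is very large, its coefficients require a wide exponent range, and nearly all of its products serve to correct a very small discrepancy between $G$ and $T_n$. For practical purposes, it would be useful to find the highest degree for which $T_n$ has a nonnegative scheme with five or six products.

Theorems 4 and 6 concern the majorant, and hence the a priori error bound. They do not exclude schemes whose actual errors are much smaller than that bound. We have not tried to optimize the exponent $1/28$. It also remains open whether $T_n$ itself, as opposed to almost every polynomial near it, requires a number of products of order $\sqrt n$.

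In summary, the property of the scheme for $T_8$ in [2], a saving over PS with no cancellation, persists at all large degrees, and the saving grows to half of the cost. For typical polynomials with coefficients of comparable size, PS is asymptotically optimal among schemes without cancellation.
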